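# Metric Non-Collapse in Sublogarithmic Latent Dimension for Analytic Smoothing Control Systems and Nonlinear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many latent coordinates a metrically faithful world model needs when the state is infinite-dimensional. Our systems are analytic, have finite-dimensional inputs, and evolve in discrete time on a compact invariant set. They are also smoothing: high modes are stretched-exponentially small, and the singular values of the linearized step decay like $e^{-cj^\beta}$. Stability is not assumed. Put $k\asymp\log^{1/(1+\beta)}(1/\eta)$. We prove that a random linear encoder with $O(k\log k)$ coordinates is almost isometric at all distances above $\eta$, and admits a Lipschitz latent transition with uniform semiconjugacy error $\eta$. If the distortion may be a small power of $k$, then $O(k)$ coordinates suffice. Under an explicit nondegeneracy condition, this order is optimal among all continuous encoders.

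For partially observed systems on a $d$-torus with Gaussian-type transition noise and positive analytic likelihoods, we obtain a time-uniform recurrent filter with $O(\log^{d/(d+2)}(1/\eta))$ coordinates. This is sharp for almost every mixture of any such model with a fixed reference model. For periodic two-dimensional Navier–Stokes flow with analytic actuators, the bound is $O(\log^{1/2}(1/\eta))$ at every viscosity, and an explicit example attains it.

## 1. Introduction

A planner can rely on a latent world model when the encoder keeps distinct states apart and the latent transition follows the true one under every action. For a system $s_{t+1}=G(s_t,a_t)$, Bensoussan, Phung and Tran [1] express these requirements as

$$
|\psi(s)-\psi(s')|\ge c_*|s-s'|,\qquad \sup_{s,a}|\psi(G(s,a))-F(\psi(s),a)|\le\eta. \tag{1.1}
$$

They prove that a metric hinge objective enforces both. Their argument starts from a faithful comparator, which exists because the state is assumed finite-dimensional and can be copied into the latent space. They propose partially observed stochastic systems as the next case.

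In that case the comparator is the main difficulty. The relevant state is the conditional law of the hidden variable. It evolves deterministically when actions and observations are treated as inputs, but it lies in a function space. The state of a controlled partial differential equation does too. In general, no continuous finite-dimensional encoder then satisfies (1.1). We therefore ask how many latent coordinates are needed for both inequalities to hold down to resolution $\eta$.

For a hidden state on a $d$-torus with Gaussian noise, there are two standard constructions. Fourier truncation uses $O(\log^{d/2}(1/\eta))$ coordinates, and a window of recent inputs uses $O(\log(1/\eta))$. We show that the worst-case order is $\log^{d/(d+2)}(1/\eta)$, which is smaller than both for every $d$.

The exponent has a simple origin. One step contracts all but about $k$ directions by $e^{-k^\beta}$. After $k$ steps, the state should be determined to accuracy $e^{-k^{1+\beta}}$ by $k$ directions and $k$ inputs. This count does not give metric non-collapse. The surviving directions depend on the trajectory, and states with unrelated histories may be very close. The encoder must preserve the chords between all such states.

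**What is new.** The central estimate shows that these chords point in only $k^{O(k)}$ directions, up to a small angle. We prove it by complexifying the dynamics and slicing the fibres of polynomial approximations with low-dimensional planes.

The contributions are:

1. A representation theorem for analytic smoothing systems, with a trade-off between dimension and distortion.
2. A lower bound of matching order for nondegenerate systems, valid for all continuous encoders of the input history.
3. Applications to nonlinear filters and controlled Navier–Stokes flow, including a sharp memory bound in bits for a class of filters.
4. Planning and finite-sample consequences in the style of [1].

**Theorem 1.1 (Main theorem, informal form).** *Suppose the system is analytic and smoothing with exponent $\beta$, in the sense of Assumptions B1–B2. Let $\eta$ be small, let $k\asymp\log^{1/(1+\beta)}(1/\eta)$, and fix $0<\kappa\le1$. There are a linear encoder $\psi$ into $\mathbb R^D$ and a Lipschitz transition $F$ with semiconjugacy error at most $\eta$, such that*

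$$
K^{-1}|s-s'|\le|\psi(s)-\psi(s')|\le K|s-s'|\qquad\text{whenever }|s-s'|\ge\eta.
$$

*One may take either*

$$
K=1+\kappa,\quad D=O(\kappa^{-2}k\log k),\qquad\text{or}\qquad K=k^\kappa,\quad D=O(k/\kappa).
$$

*If the nondegeneracy condition (4.1) holds, every continuous encoder that determines the state to accuracy $\eta$ has $D\ge ck$.*

Section 2 reviews earlier work. Sections 3–6 prove the theorem, Section 7 treats planning and learning, and Section 8 gives the applications.

## 2. Relation to filtering, attractors, model reduction, and metric embeddings

**Finite-dimensional filters.** Exact finite-dimensional filters are exceptional [2, 3]. Finite windows [4], approximate information states [5] and recurrent networks [6] provide approximations. Kutay, Eryilmaz and Shroff [7] bound controller memory for finite hidden state spaces. Emerson [8] uses local response spectra to study the effective memory of quantum filters, which is close in spirit to our lower bound. We know of no earlier matching bounds of fractional logarithmic order for filter dimension.

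**Attractors.** Covering an invariant set by iterating its linearization is classical [9]. The estimates of Chepyzhov and Vishik [10] for driven systems charge for inputs over a window of length $\log(1/\eta)$. For our inputs, this gives entropy of order $\log^2(1/\eta)$. We shorten the window by letting the number of retained directions grow. We also borrow the separation of low and high modes from Foias and Prodi [11], and a random projection argument from Hunt and Kaloshin [12].

**Model reduction.** For linear systems, Kolmogorov widths are governed by Hankel singular values [13]. Zuyev, Feng and Benner [14] estimate linear widths of nonlinear reachable sets. For a linear system, our exponent can be read from a Vandermonde determinant. The theorem shows that it persists on the whole invariant set of a nonlinear, possibly unstable, system.

**Stable embeddings.** Cohen, DeVore, Petrova and Wojtaszczyk [15] combine the Johnson–Lindenstrauss lemma with Kirszbraun extension to construct stable encoders and decoders. We use the same final step. Their dimension is proportional to the metric entropy, which would give $k^{2+\beta}$ here even with our entropy bound. Smaller dimensions are known for manifolds of controlled reach [16] and for polynomial images in few variables [17]. Our sets have no assumed reach bound, and their natural parametrizations have many more than $k$ variables. The slicing argument removes this obstacle.

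## 3. Analytic smoothing systems and latent world models

Let $\mathcal H$ be a real separable Hilbert space with a fixed orthonormal basis. Write $P_j$ for the projection onto the first $j$ basis vectors, $Q_j=I-P_j$, and $\mathcal H_{\mathbb C}$ for the complexification. Products carry the Hilbert norm. We write $\mathcal N(X,r)$ for covering numbers and $\sigma_j$ for singular values.

Let $S\subset\mathcal H$ and $A\subset\mathbb R^{d_a}$ be nonempty and compact, and let $G:S\times A\to S$. For an input word $w\in A^t$, let $G_w$ be the corresponding $t$-step map. Constants $c,C>0$ depend only on the system and may change between occurrences.

**Assumption B1 (Analytic dynamics).** *We have $G(S\times A)=S$. For some $r_0>0$, the map $G$ has a bounded holomorphic extension to the open $r_0$-neighborhood $\mathcal O$ of $S\times A$ in $\mathcal H_{\mathbb C}\times\mathbb C^{d_a}$.*

**Assumption B2 (Smoothing).** *There are $\beta,\gamma>0$ such that, on $\mathcal O$,*

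$$
|Q_jG|\le Ce^{-cj^\gamma},\qquad \sigma_j(D_sG)\le Ce^{-cj^\beta}\qquad(j\ge1).
$$

After halving $r_0$, Cauchy's estimates give a constant $C_1\ge1$ with

$$
\|DG\|,\ \|D^2G\|\le C_1,\qquad \|Q_jDG\|\le Ce^{-cj^\gamma}\quad\text{on }\mathcal O. \tag{3.1}
$$

Thus the first bound in B2 implies the second with $\beta=\gamma$. Also, $G$ is Lipschitz on $S\times A$, with a constant that we denote by $L_G$. Truncation and the volume bound for Euclidean balls give

$$
\log\mathcal N(G(\mathcal O),r)\le C\log^{1+1/\gamma}(2/r)\qquad(0<r\le1). \tag{3.2}
$$

**Definition 3.1 (Faithful latent model).** A *$(K,\eta)$-faithful model of dimension $D$* consists of continuous maps

$$
\psi:S\to\mathbb R^D,\qquad F:\mathbb R^D\times A\to\operatorname{conv}\psi(S),\qquad \Psi:\mathbb R^D\to\overline{\operatorname{conv}}\,S
$$

with the following properties.

- (a) $K^{-1}|s-s'|\le|\psi(s)-\psi(s')|\le K|s-s'|$ whenever $|s-s'|\ge\eta$.
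- (b) $|\psi(G(s,a))-F(\psi(s),a)|\le\eta$ and $|\Psi(\psi(s))-s|\le\eta$ for all $s,a$.
- (c) $\operatorname{Lip}(F)\le K^2(L_G+\eta)$ and $\operatorname{Lip}(\Psi)\le K$.

Our lower bounds apply to a much weaker notion.

**Definition 3.2 (Minimal latent dimension).** Fix $s_0\in S$. Let $d_z(\eta)$ be the least $D$ such that, for every $t$, there are a continuous map $z_t:A^t\to\mathbb R^D$ and an arbitrary map $\Psi_t:\mathbb R^D\to\mathcal H$ with

$$
\sup_{w\in A^t}|\Psi_t(z_t(w))-G_w(s_0)|\le\eta.
$$

This covers continuous state encoders, recurrent models, and encoders that read the entire history.

## 4. Geometric obstructions in low latent dimension

Suppose $A$ contains a segment $a_*+[-1,1]v$, and let $\phi_1,\phi_2,\dots$ be orthonormal in $\mathcal H$. For $u\in[-1,1]^m$, put $w(u)=(a_*+u_iv)_{i\le m}$ and

$$
\Xi_m(u)=\big(\langle G_{w(u)}(s_0),\phi_j\rangle\big)_{j\le m},\qquad J_m(u)=\det D\Xi_m(u).
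$$

We call the system *nondegenerate* if these data can be chosen so that

$$
|J_m(0)|\ge\exp(-Cm^{2+\beta})\qquad\text{for all large }m. \tag{4.1}
$$

**Proposition 4.1 (Dimension lower bound).** *Under B1 and (4.1), $d_z(\eta)\ge c\log^{1/(1+\beta)}(1/\eta)$ for small $\eta$. In particular, $S$ has no continuous injective encoder into a Euclidean space.*

*Proof.* By the chain rule, the first two derivatives of $\Xi_m$ are bounded by some $R=e^{Cm}$. Let $j=\lceil m/2\rceil$ and $\sigma=\sigma_j(D\Xi_m(0))$. Since $|J_m(0)|\le R^{j-1}\sigma^{m-j+1}$, condition (4.1) gives $\sigma\ge\exp(-Cm^{1+\beta})$.

Consider the sphere of radius $\rho=\sigma/R\le1$ in the span of the first $j$ right singular vectors. On this sphere, Taylor's formula gives

$$
|\Xi_m(u)-\Xi_m(-u)|\ge2\sigma\rho-R\rho^2=\sigma^2/R.
$$

If $d_z(\eta)<j$, the Borsuk–Ulam theorem yields antipodal points with the same latent code. Hence $2\eta\ge\sigma^2/R\ge\exp(-Cm^{1+\beta})$. This fails for $m=\lfloor c\log^{1/(1+\beta)}(1/\eta)\rfloor$ with $c$ small. ∎

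**Lemma 4.2 (Spectral criterion).** *Suppose $G(s_0,a_*)=s_0$ and that, at this point,*

$$
\langle D_sG\,x,\phi_j\rangle=e^{-\lambda_j}\langle x,\phi_j\rangle\quad(x\in\mathcal H),\qquad b_j:=\langle D_aG\,v,\phi_j\rangle.
$$

*Then (4.1) holds provided $|b_j|\ge\exp(-Cj^{1+\beta})$ and*

$$
0\le\lambda_j\le Cj^\beta,\qquad\lambda_{j+1}-\lambda_j\ge cj^{-C}. \tag{4.2}
$$

*Moreover, (4.2) holds with $\beta=2/d$ for the increasing enumeration of*

$$
\lambda(\mathbf n)=\sum_{i=1}^d2^{(i-1)/d}n_i^2,\qquad \mathbf n\in\mathbb N_0^d\setminus\{0\}. \tag{4.3}
$$

*Proof.* The entries of $D\Xi_m(0)$ are $b_je^{-(m-i)\lambda_j}$. Therefore

$$
|J_m(0)|=\prod_{j\le m}|b_j|\prod_{i<j\le m}(e^{-\lambda_i}-e^{-\lambda_j}).
$$

Each difference is at least $e^{-\lambda_j}(\lambda_j-\lambda_i)\ge\exp(-Cm^\beta)$. This proves (4.1).

For (4.3), counting lattice points gives $\lambda_j\asymp j^{2/d}$. The numbers $2^{(i-1)/d}$ are linearly independent over $\mathbb Q$, so $\lambda_{j+1}-\lambda_j$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$. Its conjugates have modulus at most $2\lambda_{j+1}$, and their product has modulus at least one. Hence $\lambda_{j+1}-\lambda_j\ge(2\lambda_{j+1})^{1-d}$. ∎

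## 5. The chord directions of the invariant set

Assume B1–B2. Throughout this section, $k$ is a sufficiently large integer and

$$
\epsilon=e^{-k^{1+\beta}},\qquad N=\big\lceil k^{2+(2+\beta)/\gamma}\big\rceil,\qquad n=\lceil2k^{1+\beta}\rceil. \tag{5.1}
$$

Then $N\ge k^2$ and $|Q_Ns|\le\epsilon$ on $S$. We identify $P_N\mathcal H_{\mathbb C}$ with $\mathbb C^N$, and write $B^M$ for the closed unit ball of $\mathbb C^M$.

### 5.1. Polynomial charts with small images

**Lemma 5.1 (Polynomial charts).** *There are an integer $M\in[N,2N]$ and a family $\mathcal F$ of at most $k^{Ck}$ polynomial maps $f:\mathbb C^M\to\mathbb C^N$, of degree at most $n$, with the following properties.*

1. *Every $s\in S$ is within $C\epsilon$ of $f(\zeta)$ for some $f\in\mathcal F$ and some $|\zeta|\le1/(2M)$.*
2. *$\mathcal N(f(B^M),C\epsilon)\le\epsilon^{-Ck}$ for every $f\in\mathcal F$.*

*Proof.* **Step 1: treating the low modes as inputs.** By (3.1), we can fix $N_0$ with $\|Q_{N_0}D_sG\|\le1/2$. Write $P=P_{N_0}$ and $Q=Q_{N_0}$. Let $(\bar s_t,\bar a_t)$ be a trajectory of length $k$ in $S\times A$. For

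$$
\zeta=(\xi,p,v)\in\mathcal H_{\mathbb C}\times(P\mathcal H_{\mathbb C})^k\times(\mathbb C^{d_a})^k,
$$

define

$$
x_0=\bar s_0+\xi,\qquad x_{t+1}=P\bar s_{t+1}+p_{t+1}+QG(x_t,\bar a_t+v_t). \tag{5.2}
$$

Fix $r>0$ with $(4C_1+6)r<r_0$, and let $|\zeta|<2r$. The estimate

$$
|x_{t+1}-\bar s_{t+1}|\le|p_{t+1}|+\tfrac12|x_t-\bar s_t|+C_1|v_t|
$$

shows inductively that $|x_t-\bar s_t|\le4(1+C_1)r$. At time $t$, the arguments of $G$ therefore lie in the ball of radius $r_0$ about $(\bar s_t,\bar a_t)$, which is a convex subset of $\mathcal O$. It follows that $x_k(\zeta)$ is holomorphic, bounded and $C$-Lipschitz, uniformly in $k$.

**Step 2: covering the image.** Fix $(p,v)$ of norm at most $r$. Let $X_t$ be the set of values of $x_t$ for $|\xi|\le r$, and put $\vartheta=e^{-2k^\beta}$.

By B2, the derivative of the step $x_t\mapsto x_{t+1}$ is within $\vartheta/8$ of an operator of rank at most $Ck$. It therefore maps a ball of radius $\rho$ into a union of $(C/\vartheta)^{Ck}\le\epsilon^{-C}$ balls of radius $\vartheta\rho/4$. The linearization error is at most $C_1\rho^2/2$. Moving the centers into $X_{t+1}$ at most doubles the radius.

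Thus a cover of $X_t$ by $\rho$-balls centered in $X_t$ produces such a cover of $X_{t+1}$. The number of balls grows by a factor of at most $\epsilon^{-C}$, and the new radius is

$$
\rho'=\rho\max\{\vartheta,2C_1\rho\}.
$$

By (3.2), we may start at $t=1$ with $O(1)$ balls of radius $1/(4C_1)$. The quantity $2C_1\rho$ is squared at each step until it falls below $\vartheta$, which takes $O(\log k)$ steps. Afterwards it is multiplied by $\vartheta$ at each step. The final radius is at most $\vartheta^{k/2}=\epsilon$, and the number of balls is at most $\epsilon^{-Ck}$.

The variables $(p,v)$ have dimension $O(k)$, so they have an $\epsilon$-net of size $\epsilon^{-Ck}$. Consequently,

$$
\mathcal N\big(\{x_k(\zeta):|\zeta|\le r\},C\epsilon\big)\le\epsilon^{-Ck}. \tag{5.3}
$$

**Step 3: polynomial approximation.** Restrict $\xi$ to $\mathbb C^N$, so that $\zeta$ has $M=N+k(N_0+d_a)$ coordinates. Let $f$ be the degree-$n$ Taylor polynomial of $\zeta\mapsto P_Nx_k(r\zeta)$. This map is bounded and holomorphic for $|\zeta|<2$. Cauchy's estimate on complex lines bounds the Taylor remainder on $B^M$ by $C2^{-n}\le\epsilon$. Property 2 now follows from (5.3).

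**Step 4: choosing the reference trajectories.** Assign to each trajectory of length $k$ the coordinates

$$
(s_0,Ps_1,\dots,Ps_k,a_0,\dots,a_{k-1}).
$$

Choose a maximal $r/(2M)$-separated family of trajectories in these coordinates, and let $\mathcal F$ consist of their charts. By (3.2), it has at most $\exp(C\log^{1+1/\gamma}k)\,k^{Ck}\le k^{C'k}$ members.

By B1, each $s\in S$ is the endpoint of a trajectory of length $k$. Let $\zeta$ be the difference between its coordinates and those of a nearest reference trajectory. Then (5.2) reproduces the trajectory exactly, so $x_k(\zeta)=s$. Replacing $\xi$ by $P_N\xi$ changes $\zeta$ by at most $2\epsilon$. Since $x_k$ is $C$-Lipschitz and $|Q_Ns|\le\epsilon$, rescaling by $r$ proves property 1. ∎

In particular, for small $\eta$,

$$
\log\mathcal N(S,\eta)\le C\log^{(2+\beta)/(1+\beta)}(1/\eta). \tag{5.4}
$$

### 5.2. Two lemmas on polynomial maps

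The charts have far more than $k$ variables. The next lemma lets us discard most of them. Complex variables are essential here: a real fibre can be a single point, whereas a complex fibre of positive dimension has definite volume.

**Lemma 5.2 (One plane meets many fibres).** *Let $M\ge4$ and $1\le q<M$. Let $h:\mathbb C^M\to\mathbb C^q$ be polynomial of degree at most $n$, and let $\zeta_1,\dots,\zeta_J$ have norm at most $2/M$. There is a complex affine $q$-plane $E$ such that, for at least $2^{-8}(Mn)^{-q}J$ indices $i$, the set $E\cap B^M$ meets $h^{-1}(h(\zeta_i))$.*

*Proof.* Put $p=M-q$, and let $\omega_p$ be the volume of $B^p$. We use three classical facts.

- *Bézout's inequality* [18]. Every irreducible component of a fibre of $h$ has dimension at least $p$ and degree at most $n^q$. Hyperplane sections do not increase degree.
- *Lelong's inequality* [19]. A pure $p$-dimensional algebraic set through $\zeta$ has $2p$-volume at least $\omega_p\rho^{2p}$ in the ball of radius $\rho$ about $\zeta$.
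- *Wirtinger's formula* [19]. This volume is the sum of the volumes of the projections $\pi_I$ onto the coordinate $p$-planes, counted with multiplicity.

For each $i$, take a component of the fibre through $\zeta_i$, and cut it by hyperplanes through $\zeta_i$ if necessary. This gives an irreducible $p$-dimensional set $V_i\ni\zeta_i$ in the fibre, of degree at most $n^q$. By Lelong's inequality,

$$
\operatorname{vol}_{2p}(V_i\cap B^M)\ge(1-2/M)^{2M}\omega_p\ge2^{-8}\omega_p.
$$

Almost every fibre of $\pi_I|_{V_i}$ has at most $n^q$ points. Wirtinger's formula therefore gives

$$
\sum_{|I|=p}\operatorname{vol}_{2p}\pi_I(V_i\cap B^M)\ge2^{-8}n^{-q}\omega_p.
$$

There are $\binom Mq\le M^q$ choices of $I$. Choose $I$ and $y\in B^p$ uniformly at random. The plane $\pi_I^{-1}(y)$ meets $V_i\cap B^M$ with probability at least $2^{-8}(Mn)^{-q}$. Summing over $i$ proves the claim. ∎

The next estimate is of a standard type; compare [17].

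**Lemma 5.3 (Directions of a polynomial map).** *Let $h$ be a polynomial map of degree at most $n$ from $\mathbb R^q$ to a Euclidean space, and let $0<\tau\le1$. A $\tau$-separated set of unit vectors of the form $h(x)/|h(x)|$ has at most $(Cn/\tau)^{2q}$ elements, where $C$ is absolute.*

*Proof.* Suppose there are $J$ such vectors. A Gaussian linear form gives any two of them opposite signs with probability at least $\tau/\pi$. By a union bound, some $l=q+\lceil2\pi\tau^{-1}\log J\rceil$ linear forms give them $J$ distinct strict sign patterns.

Warren's theorem [20] states that $l\ge q$ real polynomials of degree at most $n$ in $q$ variables have at most $(4enl/q)^q$ strict sign patterns. Hence $y=J^{1/q}$ satisfies

$$
y\le4en(2+2\pi\tau^{-1}\log y)\le Cn\tau^{-1}\sqrt y.
$$

Thus $y\le(Cn/\tau)^2$. ∎

### 5.3. The chord estimate

**Proposition 5.4 (Few chord directions).** *The set*

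$$
\mathcal T=\left\{\frac{s-s'}{|s-s'|}:\ s,s'\in S,\ |s-s'|\ge\epsilon^{1/4}\right\}
$$

*contains an $N^{-2}$-net with at most $k^{Ck}$ elements.*

*Proof.* Put $\tau=N^{-2}$. It suffices to bound the size of a $\tau$-separated subset of $\mathcal T$. Represent each of its elements by a pair $(s_i,s_i')$, and assign a chart to each endpoint by Lemma 5.1. There are at most $k^{Ck}$ pairs of charts. We may therefore fix one pair $(f,f')$ and bound the number $J$ of directions assigned to it.

Define $h(\zeta,\zeta')=f(\zeta)-f'(\zeta')$ on $\mathbb C^{2M}$. There are points $\omega_i$ with

$$
|\omega_i|\le1/M,\qquad|h(\omega_i)-(s_i-s_i')|\le C\epsilon.
$$

For some $C_2$, the set $h(B^{2M})$ is covered by $\epsilon^{-C_2k}$ balls of radius $C_2\epsilon$.

Let $q=\lceil5C_2k\rceil$, and let $\Lambda$ be a $q\times N$ standard complex Gaussian matrix. Since $\mathbb E\|\Lambda\|_{\rm HS}^2=qN\le N^2$, we have $\|\Lambda\|\le2N$ with probability at least $3/4$. For two centers $u,u'$ of the cover with $|u-u'|\ge\epsilon^{1/2}$,

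$$
\mathbb P\big(|\Lambda(u-u')|\le4C_2N\epsilon\big)\le(4C_2N\epsilon^{1/2})^{2q}\le\epsilon^{q/2}.
$$

There are at most $\epsilon^{-2C_2k}$ pairs of centers. We can thus fix $\Lambda$ of norm at most $2N$ for which none of these events occurs. Passing to nearby centers shows that, for $\omega,\omega'\in B^{2M}$,

$$
\Lambda h(\omega)=\Lambda h(\omega')\quad\Longrightarrow\quad|h(\omega)-h(\omega')|\le2\epsilon^{1/2}. \tag{5.5}
$$

Apply Lemma 5.2 to $\Lambda h$. It gives a complex $q$-plane $E$ and at least $2^{-8}(2Mn)^{-q}J$ indices for which some $\omega_i'\in E\cap B^{2M}$ satisfies $\Lambda h(\omega_i')=\Lambda h(\omega_i)$. By (5.5),

$$
|h(\omega_i')-(s_i-s_i')|\le3\epsilon^{1/2}.
$$

The directions of these two vectors differ by at most $6\epsilon^{1/4}\le\tau/4$. The directions of the vectors $h(\omega_i')$ are therefore $\tau/2$-separated. Lemma 5.3, applied on $E\cong\mathbb R^{2q}$, yields

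$$
J\le2^8(2Mn)^q(Cn/\tau)^{4q}\le k^{Ck}.\qquad∎
$$

## 6. Metric non-collapse and controlled semiconjugacy

From now on, put

$$
k=k(\eta)=\big\lceil(16\log(1/\eta))^{1/(1+\beta)}\big\rceil,
$$

and define $\epsilon$ and $N$ by (5.1). Then $\epsilon^{1/4}\le\eta^4$.

### 6.1. The representation theorem

**Theorem 6.1 (Faithful models in sublogarithmic dimension).** *Assume B1–B2. There are $C,\eta_0>0$ with the following property. Let $0<\eta<\eta_0$, let $1+1/k\le K\le k$, and let*

$$
D\ge\frac{Ck\log k}{\min\{\log K,(\log K)^2\}}.
$$

*Let $\Gamma$ be a $D\times N$ matrix of independent centered Gaussians of variance $1/D$. With probability at least $1-e^{-k}$, the map $\psi=\Gamma P_N$ is the encoder of a $(K,\eta)$-faithful model.*

*Consequently, $d_z(\eta)\le Ck$. If (4.1) also holds, then*

$$
d_z(\eta)\asymp\log^{1/(1+\beta)}(1/\eta).
$$

*Proof.* For a fixed $x\ne0$, the Chernoff bound for a chi-square variable gives

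$$
\mathbb P\left(\frac{|\Gamma x|}{|x|}\notin[K^{-1/2},K^{1/2}]\right)\le2\exp\left(-\frac D6\min\{\log K,(\log K)^2\}\right).
$$

Apply this to $x=P_Nu$ for every $u$ in the net of Proposition 5.4. The Gaussian norm bound $\mathbb P(\sqrt D\|\Gamma\|>\sqrt D+\sqrt N+t)\le e^{-t^2/2}$ [21] also gives $\|\Gamma\|\le3\sqrt N$, except with probability $e^{-N/2}$. For large $C$, all these estimates hold together with probability at least $1-e^{-k}$. We work on that event.

Every $u\in\mathcal T$ has $|Q_Nu|\le2\epsilon^{3/4}$. Passing to a nearest net point changes $\psi(u)$ by at most $3N^{-3/2}\le3k^{-3}$. Hence

$$
K^{-1/2}-4k^{-3}\le|\psi(u)|\le K^{1/2}+4k^{-3}.
$$

Both $K-K^{1/2}$ and $K^{-1/2}-K^{-1}$ are at least $c/k$. It follows that

$$
K^{-1}|s-s'|\le|\psi(s)-\psi(s')|\le K|s-s'|\qquad\text{if }|s-s'|\ge\eta^4. \tag{6.1}
$$

For closer pairs, $|\psi(s)-\psi(s')|\le3\sqrt N\eta^4\le\eta^3$. Thus all pairs satisfy

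$$
|\psi(s)-\psi(s')|\le K|s-s'|+\eta^3. \tag{6.2}
$$

Let $S_\eta\subset S$ and $A_\eta\subset A$ be maximal $\eta^2$-separated sets. For $s\in S_\eta$ and $a\in A_\eta$, define

$$
\Psi(\psi(s))=s,\qquad F(\psi(s),a)=\psi(G(s,a)).
$$

By (6.1), these maps are well defined and $\Psi$ is $K$-Lipschitz. Two distinct points of $S_\eta\times A_\eta$ are at a distance $\delta\ge\eta^2$. By (6.2) and (6.1),

$$
|\psi(G(s,a))-\psi(G(s',a'))|\le K(L_G+\eta)\delta\le K^2(L_G+\eta)\,|(\psi(s),a)-(\psi(s'),a')|.
$$

Kirszbraun's theorem extends a Lipschitz map from a subset of one Hilbert space into another without increasing its constant. Extend $F$ and $\Psi$ in this way, and compose them with the metric projections onto their prescribed convex ranges.

Both errors in Definition 3.1(b) vanish on the nets. By (6.2) and the Lipschitz bounds, they are at most $CK^3\eta^2\le\eta$ everywhere. The last assertions follow by taking $K=k$ and applying Proposition 4.1. ∎

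The choices $K=1+\kappa$ and $K=k^\kappa$ give Theorem 1.1.

### 6.2. Time-uniform recurrent models

We say that the system *forgets its initial state* if, for some $C_f$ and $\rho<1$,

$$
|G_w(s)-G_w(s')|\le C_f\rho^t|s-s'|\qquad(s,s'\in S,\ w\in A^t). \tag{6.3}
$$

**Corollary 6.2 (Recurrent realization).** *Assume B1–B2 and (6.3), and fix $s_0\in S$. For small $\eta$, there are a recurrence $z_{t+1}=\widehat F(z_t,a_t)$ of dimension at most $Ck$ and a decoder $\widehat\Psi$ into $\overline{\operatorname{conv}}\,S$ such that*

$$
\sup_{t\ge0}|\widehat\Psi(z_t)-s_t|\le\eta
$$

*for every input sequence. Both maps are $k^C$-Lipschitz. A finite-state machine with at most $Ck^{2+\beta}$ bits of memory achieves the same accuracy.*

*Proof.* Use the encoder above with $K=k$ and $D=O(k)$. Choose a block length $b=O(\log k)$ with $k^2C_f\rho^b\le1/8$. For words of length $j$, changing one input at a time and using (6.3) gives

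$$
|G_w(s)-G_{w'}(s')|\le C_f\rho^j|s-s'|+C|w-w'|.
$$

On $S_\eta\times A_\eta^b$, estimates (6.1)–(6.2) therefore imply

$$
|\psi(G_ws)-\psi(G_{w'}s')|\le\tfrac14|\psi(s)-\psi(s')|+Ck|w-w'|.
$$

Apply Kirszbraun's theorem for the norm $(\frac18|z|^2+2C^2k^2|w|^2)^{1/2}$, and project onto $\operatorname{conv}\psi(S)$. This gives a block transition $F_b(z,w)$ that is $1/2$-Lipschitz in $z$ and $Ck$-Lipschitz in $w$. Similarly, for $0\le j<b$, extend $(\psi(s),w)\mapsto G_w(s)$ from the nets to a $Ck$-Lipschitz decoder $\Psi_j$ into $\overline{\operatorname{conv}}\,S$. Off the nets, all these maps have error at most $k^C\eta^2$.

The recurrent state stores a code $z$, initially $\psi(s_0)$, together with the inputs of the current block and a counter modulo $b$. When a block is complete, it applies $F_b$. The error in $z$ at block ends satisfies $e'\le e/2+k^C\eta^2$. Decoding with $\Psi_j$ thus has error at most $k^{C'}\eta^2\le\eta$ at all times.

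The dimension is $D+bd_a+1=O(k)$. For each counter value, the update and decoder are $Ck$-Lipschitz, and their ranges have diameter at most $k^C$. Distinct counter values are at distance at least one. The maps are therefore $k^C$-Lipschitz jointly, and extend to the whole latent space.

For the finite-state machine, round to $S_\eta$ after each application of $G$. By (6.3), the accumulated error is at most $C_f\eta^2/(1-\rho)$. The number of states is bounded by (5.4). ∎

## 7. Planning and finite-sample selection as downstream corollaries

Assume B1–B2, take $K=2$, and put $L_F=4(L_G+1)$. Suppose the stage and terminal costs $\ell(\cdot,a)$ and $g$ are $L_c$-Lipschitz on $\overline{\operatorname{conv}}\,S$. The latent planning problem starts at $\psi(s_0)$ and uses $F$ with the costs $\ell(\Psi(z),a)$ and $g(\Psi(z))$.

**Corollary 7.1 (Dimension sublinear in the horizon).** *Let $T\ge1$, let $\varepsilon$ be small, and put $R=T+\log(1/\varepsilon)$. There is a model of dimension $O(R^{1/(1+\beta)}\log R)$, independent of the costs and the initial state, for which every $\xi$-optimal latent plan of horizon $T$ has true regret at most $L_c\varepsilon+\xi$.*

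*Proof.* We use the simulation argument of [1]. Under a common input sequence, induction gives $|z_t-\psi(s_t)|\le\eta\sum_{j<t}L_F^j$. Hence $|\Psi(z_t)-s_t|\le3\eta L_F^t$. The true and latent total costs differ by at most $4L_c\eta L_F^T$, so the regret is at most $8L_c\eta L_F^T+\xi$. Take $\eta=\varepsilon L_F^{-T}/8$. ∎

Theorem 6.1 also supplies the comparator needed for a geometrically supervised objective. Draw $(s_i,a_i)_{i\le n}$ independently from a probability measure $\mu$ on $S\times A$. Over $2$-Lipschitz encoders into $\mathbb R^D$ and $L_F$-Lipschitz transitions, minimize

$$
\max_i|\psi(G(s_i,a_i))-F(\psi(s_i),a_i)|+\max_{i,j}\big[\tfrac12|s_i-s_j|-|\psi(s_i)-\psi(s_j)|\big]_+.
$$

Let $\Omega\subset S\times A$ be the set of points within $\eta$ of the sample.

**Corollary 7.2 (Every approximate minimizer).** *Let $\eta$ be small and $D\ge Ck\log k$. Every $\eta$-approximate minimizer satisfies*

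$$
|\psi(s)-\psi(s')|\ge\tfrac12|s-s'|-C\eta,\qquad|\psi(G(s,a))-F(\psi(s),a)|\le C\eta
$$

*for all $(s,a),(s',a')\in\Omega$. Each of the following holds with probability at least $1-\delta$.*

- *If $n\ge\delta^{-2}\exp(Ck^{2+\beta})$, then $\mu(\Omega)\ge1-\delta$.*
- *If every $\eta/2$-ball centered in $S\times A$ has mass at least $m_0$, and $n\ge Cm_0^{-1}(k^{2+\beta}+\log(1/\delta))$, then $\Omega=S\times A$.*

*Proof.* Restrict the encoder of Theorem 6.1 to $S_\eta$ and take a $2$-Lipschitz extension. This changes it by $O(\eta^2)$ on $S$, so the resulting model has objective at most $C\eta$. Both terms of the objective are therefore at most $C\eta$ for every approximate minimizer. The Lipschitz bounds extend these estimates to $\Omega$.

By (5.4), we can partition $S\times A$ into $W\le\exp(Ck^{2+\beta})$ cells of diameter at most $\eta$. The expected mass of the unsampled cells is at most $W/n$, and Markov's inequality gives the first claim. The second follows from a union bound over an $\eta/2$-net. ∎

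## 8. Nonlinear filters and controlled fluids

### 8.1. Partially observed stochastic systems

Let the hidden state $x_t$ lie in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with $x_0$ uniform. At time $t$, the controller observes $y_t\in Y=[-1,1]^{d_y}$ with density $\mathsf o(y\mid x_t)$. It then chooses $a_t$ in a compact Euclidean set $A_0$. The next hidden state has density $\mathsf p(x'\mid x_t,a_t)$. Densities are jointly measurable and refer to normalized Lebesgue measure.

**Assumption P (Gaussian-type noise).** *Both densities are bounded below by a positive constant. They extend holomorphically in $a$ and $y$ to fixed complex neighborhoods of $A_0$ and $Y$, with uniform bounds. On these neighborhoods,*

$$
\left|\int\mathsf p(x'\mid x,a)e^{-i\mathbf n\cdot x'}dx'\right|\le Ce^{-c|\mathbf n|^2}\qquad(\mathbf n\in\mathbb Z^d).
$$

For example, add nondegenerate wrapped Gaussian noise to both equations of a system $x_{t+1}=f(x_t,a_t)$, $y_t=H(x_t)$. Assumption P holds if $f$ is bounded and holomorphic in $a$ on a fixed neighborhood of $A_0$. Only measurability in $x$ is needed.

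The belief $s_t\in L^2(\mathbb T^d)$ is the density of $x_t$ given the actions and observations before time $t$. It evolves by

$$
G(s,(a,y))=\frac{\int\mathsf p(\cdot\mid x,a)\,\mathsf o(y\mid x)\,s(x)\,dx}{\int\mathsf o(y\mid x)\,s(x)\,dx}. \tag{8.1}
$$

Let $S$ be the closure of the reachable beliefs.

For the lower bounds we use a reference model. Let $\phi_j$ be the normalized products $\prod_i\cos(n_ix_i)$, ordered by (4.3). Let $\mathsf p^*$ be the Gaussian convolution kernel with Fourier multiplier $e^{-\lambda(\mathbf n)}$. Put

$$
\mathsf o^*(y\mid x)=1+y^{(1)}\chi(x),\qquad\chi=c\sum_{j\ge1}e^{-j}\phi_j,
$$

where $y^{(1)}$ is the first coordinate and $c$ is small enough that $|\chi|\le1/2$. Every mixture

$$
(\mathsf p^\theta,\mathsf o^\theta)=(1-\theta)(\mathsf p,\mathsf o)+\theta(\mathsf p^*,\mathsf o^*),\qquad0\le\theta\le1,
$$

again satisfies Assumption P.

**Theorem 8.1 (Dimension and memory of nonlinear filters).** *Assume P, and let $\eta$ be small.*

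*(a) Theorem 6.1 and Corollaries 6.2 and 7.2 apply with $\beta=2/d$. In particular, a Lipschitz recurrence with $O(\log^{d/(d+2)}(1/\eta))$ coordinates tracks the belief within $\eta$ in $L^2$, for all times and histories. So does a finite-state machine with $O(\log^{(2d+2)/(d+2)}(1/\eta))$ bits.*

*(b) Let $\ell$ be a continuous cost and $\alpha<1$ a discount factor. Any policy that minimizes the optimal action-value function at the decoded posterior has regret at most $C\|\ell\|_\infty\eta/(1-\alpha)^2$.*

*(c) For $\theta=1$ and for almost every $\theta\in[0,1]$, the mixture satisfies*

$$
d_z(\eta)\asymp\log^{d/(d+2)}(1/\eta).
$$

*(d) For these $\theta$, suppose also that $\mathsf o$ is a polynomial of bounded degree in $y$. There is a constant action under which any estimator with $\sup_t\mathbb E|\hat s_t-s_t|\le\eta$, taking at most $W$ values at each time, satisfies*

$$
\log W\ge c\log^{(2d+2)/(d+2)}(1/\eta).
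$$

*The constants in (c) and (d) may depend on $\theta$.*

*Proof.* **(a)** The Fourier bound makes $S$ compact. Adjoin to $A_0\times Y$ an isolated input that resets every belief to $1$. With this input set, $G(S\times A)=S$.

The denominator in (8.1) stays bounded away from zero on a small complex neighborhood. Hence B1 holds. On that neighborhood, the Fourier coefficients of $G$ are at most $Ce^{-c|\mathbf n|^2}$. Ordering the trigonometric basis by frequency gives B2 with $\beta=\gamma=2/d$.

We verify (6.3) by the classical projective argument [22]. Put $d_H(s,s')=\operatorname{ess\,osc}\log(s/s')$. Multiplication by a likelihood preserves $d_H$. By Birkhoff's theorem, a kernel bounded between two positive constants contracts $d_H$ by a fixed factor $\rho<1$. Beliefs in $S$ also lie between two positive constants, so

$$
|s-s'|\le Cd_H(s,s')\le C'\|s-s'\|_\infty.
$$

One step of (8.1) is Lipschitz from $L^2$ to $L^\infty$ on $S$. These estimates give (6.3).

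**(b)** The decoded belief is a probability density. After conditioning on $y_t$, it is within $C\eta$ of the true posterior in $L^1$. For a fixed action, the optimal action-value function is an infimum of linear functionals of norm at most $\|\ell\|_\infty/(1-\alpha)$. Each greedy action therefore has Bellman gap at most $C\|\ell\|_\infty\eta/(1-\alpha)$. The regret is the expected discounted sum of these gaps.

**(c)** Fix an action, and vary the first coordinate of each observation about $y=0$. In the reference model, $s_0=1$ is an equilibrium. Lemma 4.2 applies with $b_j=ce^{-j-\lambda_j}$, so (4.1) holds at $\theta=1$.

For general $\theta$, let $\tilde s$ be the unnormalized density after $m$ steps, and put $Z=\int\tilde s$. Then $Z$ is the joint density of the observations, and $e^{-Cm}\le Z\le e^{Cm}$. Let $\tilde J_m$ be the determinant formed by pairing

$$
\tilde s,\partial_1\tilde s,\dots,\partial_m\tilde s\qquad\text{with}\qquad1,\phi_1,\dots,\phi_m,
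$$

where $\partial_i$ differentiates in the first coordinate of the $i$-th observation. Subtracting $(\partial_iZ/Z)\tilde s$ from $\partial_i\tilde s$ shows that

$$
\tilde J_m=Z^{m+1}J_m. \tag{8.2}
$$

Moreover, $\tilde J_m(0)$ is a polynomial in $\theta$ of degree at most $2m(m+1)$.

Remez's inequality [23] implies that a real polynomial $P$ of degree at most $l$ on an interval $I$ satisfies

$$
|P|\ge(\tau/4)^l\max_I|P| \tag{8.3}
$$

outside a subset of relative length at most $\tau$. Take $\tau=m^{-2}$. By the Borel–Cantelli lemma, for almost every $\theta$ and all large $m$,

$$
|\tilde J_m(0)|\ge\exp(-Cm^2\log m-Cm^{2+\beta}).
$$

By (8.2), condition (4.1) holds. Theorem 6.1 now gives (c).

**(d)** Keep the same action. Regard $\Xi_m$, $J_m$ and $\tilde J_m$ as functions of all $md_y$ observation coordinates, still differentiating only in the $m$ first coordinates. The polynomial $\tilde J_m$ has degree at most $Cm$ in each variable.

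Reveal these variables one at a time, in temporal order. Each has conditional density at most $C$. Let $M_i$ be the maximum of $|\tilde J_m|$ over the variables still unrevealed after step $i$. Freeze the later variables at a maximizer for $M_{i-1}$, and apply (8.3) to the $i$-th variable. This gives $M_i\ge(c/m)^{Cm}M_{i-1}$, except with conditional probability at most $1/(4md_y)$. Since $M_0\ge|\tilde J_m(0)|$, the event

$$
\mathcal E=\{|J_m|\ge\exp(-Cm^{2+\beta})\}
$$

has probability at least $3/4$.

Fix the observation coordinates in which we do not differentiate. After multiplication by $Z$, the equation $\Xi_m=\xi$ is a system of $m$ polynomial equations of degree at most $Cm$. By Bézout's inequality, it has at most $(Cm)^m$ nonsingular solutions. For any ball $U\subset\mathbb R^m$ of radius $4\eta$, the area formula and Fubini's theorem give

$$
\mathbb P(\mathcal E,\ \Xi_m\in U)\le\exp(Cm^{2+\beta})(8\eta)^m.
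$$

For $m=\lfloor c\log^{1/(1+\beta)}(1/\eta)\rfloor$ with $c$ small, this is at most $\eta^{m/2}$. Markov's inequality gives $|\hat s_m-s_m|\le4\eta$ with probability at least $3/4$. Hence $1/2\le W\eta^{m/2}$, which proves (d). ∎

Part (d) shows that the dimension bound is not caused by rare histories. Suppose the latent radius and the decoder's Lipschitz constant are polynomial in $1/\eta$. Quantizing a $D$-dimensional code then gives an estimator with $\eta^{-O(D)}$ values. In the setting of (d), even mean error $\eta$ therefore requires $D\ge c\log^{d/(d+2)}(1/\eta)$.

### 8.2. Controlled Navier–Stokes flow

On a rectangular two-dimensional torus, consider

$$
\partial_tu=\nu\Delta u+B(u,u)+f_0+\sum_{i=1}^{d_a}a_if_i,\qquad B(u,v)=-\Pi\operatorname{div}(u\otimes v).
$$

Here $\nu>0$, $\Pi$ is the Leray projection, and the $f_i$ are real-analytic, divergence-free and mean-zero. Each input $a\in A$ is held for unit time. Let $G$ be the time-one map on the space $\mathcal H$ of divergence-free, mean-zero $H^2$ fields, with its Stokes eigenbasis. Let $S$ be any compact set with $G(S\times A)=S$, such as the uniform attractor.

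**Theorem 8.2 (Latent dimension of controlled flow).** *For every $\nu>0$, Assumptions B1–B2 hold with $\beta=1$. Thus Theorem 6.1 applies with $k\asymp\log^{1/2}(1/\eta)$.*

*Suppose in addition that the periods are $2\pi$ and $2^{3/4}\pi$, that $A=[-R,R]$ with $R>0$, and that $f_0=0$ and $s_0=0\in S$. Choose one normalized Stokes eigenfunction $\phi_j$ for each distinct eigenvalue, in increasing order. If $|\langle f_1,\phi_j\rangle|\ge e^{-Cj^2}$, as holds for $f_1=\sum_je^{-j}\phi_j$, then*

$$
d_z(\eta)\asymp\log^{1/2}(1/\eta).
$$

*Proof.* We use the Gevrey method of Foias and Temam [24]. The algebra property of $H^2$ and the triangle inequality for frequencies give, for complex fields,

$$
\|e^{t|\nabla|}B(u,v)\|_{H^1}\le C\|e^{t|\nabla|}u\|_{H^2}\|e^{t|\nabla|}v\|_{H^2}.
$$

For $0<t\le1$, the operator $e^{t(|\nabla|+\nu\Delta)}$ is uniformly bounded on $H^2$ and has norm at most $Ct^{-1/2}$ from $H^1$ to $H^2$. Picard iteration therefore converges in the norm $\sup_{t\le t_0}\|e^{t|\nabla|}u(t)\|_{H^2}$. The time $t_0>0$ is uniform over bounded sets of complex data and inputs, and the solution depends holomorphically on both.

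Real solutions starting from $S\times A$ remain bounded in $H^2$ on $[0,1]$. Composing finitely many local solution maps thus defines $G$ on a uniform complex neighborhood, where $\|e^{t_0|\nabla|}G\|_{H^2}\le C$. This proves B1 and the first bound in B2, with $\gamma=1/2$.

Along these complex solutions, the linearized operator $L_tv=\nu\Delta v+B(u,v)+B(v,u)$ satisfies

$$
\operatorname{Re}\langle L_tv,v\rangle_{H^2}\le-\tfrac\nu2\|\nabla v\|_{H^2}^2+C\|v\|_{H^2}^2.
$$

The logarithmic derivative of a $j$-dimensional volume transported by the linearized flow is the real part of the trace of $L_t$ on the corresponding subspace [9, Chapter V]. The first $j$ Stokes eigenvalues have sum at least $cj^2$. Hence

$$
\sigma_j(D_sG)^j\le\prod_{i\le j}\sigma_i(D_sG)\le\exp(Cj-cj^2),
$$

which gives $\beta=1$.

On the specified torus, the distinct eigenvalues $\lambda_j$ are those of (4.3) with $d=2$. The linearization at the origin is $e^{\nu\Delta}$. Lemma 4.2 applies with exponents $\nu\lambda_j$ and

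$$
b_j=\langle f_1,\phi_j\rangle\,\frac{1-e^{-\nu\lambda_j}}{\nu\lambda_j}.
$$

Thus (4.1) holds, and Theorem 6.1 completes the proof. ∎

## 9. Discussion: scope and open questions

Non-collapse is obtained only above the resolution $\eta$. By Proposition 4.1, this restriction is necessary for nondegenerate systems. The order $k$ is attained with distortion $k^\kappa$. For distortion independent of $\eta$, our upper and lower bounds differ by a factor of $\log\log(1/\eta)$, and we do not know whether that factor is needed.

The lower bounds concern recovery of the state or belief, so a model built for one particular cost may be smaller. The upper bounds concern representation size. Their constants depend on the system, including its viscosity or noise level, and we do not bound the cost of evaluating the Kirszbraun extensions.

In the filtering case, the encoder has a concrete meaning. Each coordinate of $\Gamma P_Ns_t$ is the conditional expectation of a fixed random trigonometric polynomial of the hidden state. It is therefore the least-squares prediction of a label that a simulator can supply. It remains open whether training on these labels can learn an accurate recurrence efficiently.

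## 10. Conclusion

Analytic smoothing control systems admit latent world models that are metrically faithful down to resolution $\eta$, with a number of coordinates that is sublogarithmic in $1/\eta$. For nondegenerate systems, the minimal dimension has order $\log^{1/(1+\beta)}(1/\eta)$. This carries the two certificates of [1], at finite resolution, to a class of partially observed stochastic systems and to controlled two-dimensional fluids.
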